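\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_d}
\DeclareMathOperator*{\avg}{avg}

\title{Worst-case analysis of the transient phase of the Zig-Zag algorithm in the large sample limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the large sample fluid limit of Agrawal, Bierkens and Roberts, subsampling can only reduce the speed of each coordinate of the Zig-Zag process, and the canonical drift is called optimal. We study the process time that the limit needs to reach the minimiser of the KL-divergence from sup-norm distance one in dimension $d$. When the divergence is strongly convex with condition number $\kappa$, canonical Zig-Zag needs time at most $3(\kappa d)^{1/3}$, and the exponent $1/3$ cannot be lowered in either variable. Suitable excess switching reduces the time to $\log(\kappa d)+3$. We construct a well-specified generalised linear model, with $\kappa$ polylogarithmic in $d$, on which every scheme whose normalised total switching rates converge locally uniformly to functions of position needs time $(1-o(1))\log d$. On this model canonical Zig-Zag needs time $d^{1/3-o(1)}$, whereas control variates with a consistent reference point and subsamples of size one need only $(1+o(1))\log d$. Subsampling can therefore shorten the transient phase exponentially, before any saving in cost per event is counted. We also give ill-conditioned log-concave models on which vanilla subsamples of size two reach a fixed neighbourhood of the minimiser almost $2^{d-1}$ times sooner than subsamples of size one.
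\end{abstract}

\section{Introduction}

The Zig-Zag process \cite{BFR} is a piecewise deterministic sampler which keeps a Bayesian posterior invariant even when its gradients are estimated from subsamples of the data. The estimation noise produces additional velocity switches. These are usually regarded as the price of cheap events, and in one dimension they are known to increase the asymptotic variance \cite{AL,BD}. We refer to \cite{survey} for a survey of scaling results.

Agrawal, Bierkens and Roberts \cite{ABR} quantify this price as the dataset size $n$ tends to infinity. Away from the posterior mode, the process follows an ODE whose drift has coordinates in $[-1,1]$. Canonical Zig-Zag has drift $\pm1$, which they call optimal. Vanilla subsampling (ZZ-SS) and subsampling with control variates (ZZ-CV) have damped drifts. A subsample of size $m$ gives a larger drift than one of size $1$, but by a factor of at most $m$. From these comparisons, \cite[Remark~3.6 and Section~6]{ABR} infer that larger subsamples converge faster in process time, and argue that $m=1$ is cheapest overall.

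The comparisons hold pointwise, so in one dimension they also order the travel times. In higher dimensions, however, damping changes the route. We ask how long the route can be, and how much any choice of switching rates can shorten it.

The closest further work on the transient phase is \cite{ABKR}. It identifies the canonical limit on the hypersurfaces where a partial derivative vanishes, under a diagonal dominance condition, and counts events in fixed dimension. Lu and Luo \cite{LL} prove mixing time lower bounds for Zig-Zag on Gaussian targets, where the delay comes from a large initial displacement in one coordinate or from poor conditioning. In our main example every coordinate starts within distance one of its target, and the condition number can be kept bounded.

The canonical limit is also the sign gradient flow of optimisation \cite{BPL,LMHG}. The usual analysis of such steepest descent methods involves the radius of the initial sublevel set \cite{KLOS}. In our setting the standard argument from strong convexity bounds the travel time by $(\kappa d)^{1/2}$. Path lengths of the Euclidean gradient flow are studied in \cite{GBR}. On convex functions that flow never increases its Euclidean distance to the minimiser, whereas our lower bound for canonical Zig-Zag rests on a long outward excursion.

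\subsection{Contributions and overview}

We call the time taken by a limiting trajectory to reach the minimiser, or a fixed neighbourhood of it, the \emph{flight time}. Trajectories start within sup-norm distance one. This is the natural normalisation, since each Zig-Zag coordinate has unit speed. For a separable strongly convex divergence, the canonical flight time is at most $1$.

Theorem~\ref{thm:upper} gives upper bounds when the divergence is strongly convex with condition number $\kappa$. Theorem~\ref{thm:lower} constructs a single model which shows that the bounds for canonical Zig-Zag and for the best possible scheme are essentially attained. On that model, ZZ-CV with $m=1$ is asymptotically the fastest scheme. Here a scheme is any choice of position-dependent excess rates which converge locally uniformly after division by $n$. Table~\ref{tab} collects the results.

\begin{table}[ht]
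\centering
\caption{Flight times as $d\to\infty$. The worst case is over starting points in the unit cube and over log-concave models satisfying Assumptions~\ref{as:reg} and~\ref{as:cond} with $\kappa\le32(\log d)^{16}$. Reference points are consistent.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Scheme & worst case & model of Corollary~\ref{cor}(b)\\
\hline\\[-9pt]
best possible & $(1+o(1))\log d$ & $(1+o(1))\log d$\\
canonical & $d^{1/3+o(1)}$ & $d^{1/3+o(1)}$\\
ZZ-CV, $m=1$ & $d^{1/2+o(1)}$ & $(1+o(1))\log d$\\[2pt]
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:batch} concerns the subsample size. Passing from size $1$ to size $m$ multiplies each speed by at most $m$. In ill-conditioned log-concave models, it can nevertheless divide the flight time of ZZ-SS by more than $m^{(d-1)/2}$.

The limit theorems of \cite{ABR} are unaffected by these examples, which delimit what can be inferred from comparing drifts. Throughout, time means process time. Except in Proposition~\ref{prop:finite}, we let $n\to\infty$ before $d\to\infty$.

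Section~\ref{sec:setup} sets up the limiting trajectories, and Sections~\ref{sec:main} and~\ref{sec:batch} state the results. Section~\ref{sec:disc} discusses their scope. Proofs are in the appendices.

\section{Zig-Zag schemes and their limiting trajectories}\label{sec:setup}

\subsection{Notation and assumptions}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $P$, modelled by densities $f(\cdot;x)$, $x\in\R^d$. Under a flat prior the potential is $U_n(x)=-\sum_j\log f(Y_j;x)$. Put $S(x,y)=-\nabla_x\log f(y;x)$. We write $|\cdot|$ for the Euclidean norm and $\one$ for the vector of ones.

\begin{assum}[Regularity, as in \cite{ABR}]\label{as:reg}
The function $\log f(y;\cdot)$ is $C^3$, with third derivatives bounded uniformly in $x$ and $y$. For every $x$, $0<\E_P|S(x,Y)|<\infty$ and $\nabla S(x,Y)$ is $P$-integrable. The function $-\E_P\log f(Y;\cdot)$ is finite and has a unique minimiser $x_0$.
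\end{assum}

We translate the parameter so that $x_0=0$, and set
\[
K(x)=\E_P[\log f(Y;0)-\log f(Y;x)],\qquad g(x)=\nabla K(x)=\E_PS(x,Y).
\]
The model is \emph{log-concave} if every $f(y;\cdot)$ is log-concave.

\begin{assum}[Conditioning]\label{as:cond}
There are $0<\mu\le L$ such that $\mu I\preceq\nabla^2K\preceq LI$ on $\R^d$. We write $\kappa=L/\mu$.
\end{assum}

\subsection{Schemes}

The Zig-Zag process $(X^n_t,V^n_t)\in\R^d\times\{-1,1\}^d$ satisfies $\dot X^n=V^n$, and its $i$-th velocity flips at rate
\[
\lambda^n_i(x,v)=\tfrac12\big(v_i\partial_iU_n(x)+q^n_i(x)\big).
\]
The \emph{total rates} $q^n_i\ge|\partial_iU_n|$ are continuous, and the excess switching rate is $(q_i^n-|\partial_iU_n|)/2$. Every such choice preserves the posterior \cite{BFR}.

\begin{defi}
A \emph{scheme} is a sequence of total rates such that, almost surely, each $n^{-1}q^n_i$ converges uniformly on compact sets to a function $q_i$.
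\end{defi}

Canonical Zig-Zag has $q_i^n=|\partial_iU_n|$. An unbiased estimator $\zeta$ of $\nabla U_n$ gives $q_i^n=\E|\zeta_i|$, with the data held fixed. In ZZ-SS, $\zeta$ is the average of $nS(x,Y_j)$ over a uniform subsample of size $m$. In ZZ-CV, it is the average of $nS(x,Y_j)-nS(X_n^*,Y_j)+\nabla U_n(X^*_n)$. We always take the reference points to be consistent, that is, $X_n^*\to0$ almost surely.

We use the following result, which is \cite[Proposition~3.2]{ABR}. Under Assumption~\ref{as:reg}, $n^{-1}\nabla U_n\to g$ uniformly on compact sets almost surely, and the three algorithms are schemes with
\begin{equation}\label{eq:q}
q_i^{\rm can}=|g_i|,\quad
q_i^{\rm ss}=\E_P\Big|\frac1m\sum_{j=1}^mS_i(x,Y_j)\Big|,\quad
q_i^{\rm cv}=\E_P\Big|\frac1m\sum_{j=1}^m\big(S_i(x,Y_j)-S_i(0,Y_j)\big)\Big|.
\end{equation}
If instead $m=m(n)\to\infty$, both subsampling schemes have the limit $q^{\rm can}$.

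We shall need one new scheme. For $A>d$, the \emph{braked Zig-Zag} has
\begin{equation}\label{eq:brake}
q_i^n(x)=|\partial_iU_n(x)|+2\Big((x-X_n^*)\cdot\nabla U_n(x)-A\,(x_i-X^*_{n,i})\,\partial_iU_n(x)\Big)_+ .
\end{equation}
Its limit is $q_i=|g_i|+2(x\cdot g-Ax_ig_i)_+$. It adds switches to coordinates which the gradient pushes away from the reference point.

\subsection{Flight paths}

The fluid limit of \cite{ABR} is $\dot x_i=-g_i/q_i$, stopped when some $q_i$ vanishes. We need to go past that time, and the following weak form suffices.

\begin{defi}
A \emph{flight path} of a scheme is a Lipschitz path $x:[0,\infty)\to\R^d$ such that, for all $i$ and almost all $t$,
\begin{equation}\label{eq:path}
|\dot x_i|\le1,\qquad q_i(x)\,\dot x_i=-g_i(x).
\end{equation}
Its flight times are $T_\delta=\inf\{t:\|x(t)\|_\infty\le\delta\}$, for $\delta\ge0$.
\end{defi}

\begin{lemma}\label{lem:limit}
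Suppose Assumption~\ref{as:reg} holds and $X_0^n\to z\in\R^d$. For every scheme, and almost every realisation of the data and reference points, the laws of $X^n$ are tight in $C([0,\infty),\R^d)$. Every limit law is supported on flight paths starting at $z$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

Our bounds hold for every flight path, so uniqueness is not needed. By the portmanteau theorem they transfer to the process. If all flight paths from $z$ have $T_\delta>t$, then $\|X^n\|_\infty>\delta$ throughout $[0,t]$ with probability tending to one. If all have $T_\delta\le t$, then for any $\delta'>\delta$ the process enters $\{\|x\|_\infty<\delta'\}$ by time $t$ with probability tending to one.

\section{Flight times in the transient phase}\label{sec:main}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:reg} and~\ref{as:cond} hold. Every flight path starting in $[-1,1]^d$ satisfies the following bounds.
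\begin{enumerate}
\item[(i)] For canonical Zig-Zag, $T_0\le3(\kappa d)^{1/3}-1$.
\item[(ii)] For braked Zig-Zag, with $A$ large enough in terms of $\kappa$ and $d$, $T_0\le\log(\kappa d)+3$.
\item[(iii)] For ZZ-CV with any $m$, if the model is log-concave, $T_0\le\kappa\sqrt{2d}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The power of $d$ in (iii) is attained by a simple model.

\begin{example}[Linear regression]\label{ex:lin}
Let $W$ be uniform on $\{-1,1\}^d$ and $Y\mid W\sim N(W\cdot x,1)$, with true parameter $0$. Then $K=|x|^2/2$ and $\kappa=1$. For $m=1$ we have $q_i^{\rm cv}=\E|W\cdot x|\ge|x|/\sqrt3$, by H\"older's inequality and $\E(W\cdot x)^4\le3|x|^4$. Hence $|\dot x|\le\sqrt3$, and ZZ-CV started at $\one$ has $T_{1/2}\ge\sqrt{d/12}$.
\end{example}

\subsection{Lower bounds}

Our main result concerns (i) and (ii).

\begin{theorem}\label{thm:lower}
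Let $0<\eps\le1/10$ and $d\ge2/\eps$, and put $D=\eps d/2$. There is a well-specified log-concave generalised linear model on $\R^d$, satisfying Assumptions~\ref{as:reg} and~\ref{as:cond} with $\kappa\le32\eps^{-8}$, for which the following hold.
\begin{enumerate}
\item[(i)] For every scheme, every flight path from $\one$ has $T_{1/2}\ge(1-3\eps)\log D$.
\item[(ii)] For canonical Zig-Zag, and for ZZ-SS and ZZ-CV with $m(n)\to\infty$, every flight path from $\one$ has $T_{1/2}\ge D^{1/3-\eps}-1$.
\item[(iii)] For ZZ-CV with $m=1$, every flight path starting in $[-1,1]^d$ has $T_0\le1+(d^\eps-1)/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Keeping $\eps$ fixed, or taking $\eps=(\log d)^{-2}$, gives the following.

\begin{corollary}\label{cor}
As $d\to\infty$, the models of Theorem~\ref{thm:lower} can be chosen so that either of the following holds for flight paths from $\one$.
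\begin{enumerate}
\item[(a)] For fixed $\eps\in(0,1/10]$, $\kappa$ is bounded, canonical Zig-Zag has $T_{1/2}=\Omega(d^{1/3-\eps})$, and ZZ-CV with $m=1$ has $T_0=O(d^\eps)$.
\item[(b)] We have $\kappa\le32(\log d)^{16}$, and canonical Zig-Zag has $T_{1/2}=\Omega(d^{1/3}(\log d)^{-2/3})$. Every scheme has $T_{1/2}\ge\log d-2\log\log d-O(1)$, and ZZ-CV with $m=1$ has $T_0\le\log d+O(1)$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} follows from part (b), Theorem~\ref{thm:upper} and Example~\ref{ex:lin}.

\begin{remark}[Idea of the construction]
The coordinates are arranged in levels $k=0,\dots,J$, and observations compare coordinates in adjacent levels. Level $k$ is pushed outwards until level $k-1$ has moved inwards. The push is the small difference of two nearly equal terms.

Canonical Zig-Zag responds only to the sign of this difference, so a waiting level runs outwards at full speed. It then has further to return, which keeps the next level waiting for longer. Subsampling divides the difference by the sum of the two terms, so a waiting level hardly moves, while the level whose turn has come still travels at full speed.

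In the construction, level $k$ waits for time about $e^{\eps k}$ and feels forces of size about $e^{-2\eps k}$. The associated curvature is $e^{-3\eps k}$. Equalising the curvatures by replicating coordinates requires $d$ of order $e^{3\eps J}$, which explains the cube root.
\end{remark}

\begin{remark}[Dependence on $\kappa$]\label{rem:kappa}
Omitting the replication gives, for fixed $\eps$ and arbitrarily large $\kappa$, models of dimension $O(\log\kappa)$ whose canonical flight time is $\Omega(\kappa^{1/3-\eps})$; see Appendix~\ref{app:barrier}. The exponent of $\kappa$ in Theorem~\ref{thm:upper}(i) is therefore also sharp.
\end{remark}

The canonical excursion already occurs at sample sizes polynomial in $d$.

\begin{propo}\label{prop:finite}
There is an absolute constant $C$ with the following property. In the model of Theorem~\ref{thm:lower}, let $n\ge d^C$ and start canonical Zig-Zag at $X^n_0=V^n_0=\one$. With probability at least $1-1/d$, $\|X^n_t\|_\infty$ attains a value of at least $D^{1/3-\eps}/2$ before it first drops below $1$.
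\end{propo}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\section{The choice of subsample size}\label{sec:batch}

Theorem~\ref{thm:lower} shows that larger subsamples can be much slower. They can also be much faster than the drift comparison suggests. Let $\chi_m$ be the expected absolute value of the mean of $m$ independent uniform signs. Then $\chi_1=1$, $\chi_2=1/2$, and $\chi_m<m^{-1/2}$ for $m\ge2$.

\begin{theorem}\label{thm:batch}
Let $d,m\ge2$, $0<\delta<1$ and $r<\chi_m^{-(d-1)}$. There is a well-specified log-concave model satisfying Assumption~\ref{as:reg} with the following property. The flight time $T_\delta$ of ZZ-SS with subsample size $1$, started at $\one$, is more than $r$ times that of ZZ-SS with subsample size $m$, started anywhere in $[-1,1]^d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:batch}.\end{proof}

\begin{remark}[Computational cost]
The score of this model is bounded, so one thinning bound of order $n$ serves for every $m$. With the cost accounting of \cite{ABR}, the flight then costs a constant times $mnT_\delta$. The cost for size one exceeds the cost for size two by a factor that can be taken arbitrarily close to $2^{d-2}$. Hence size one need not be optimal once $d\ge3$. These models are ill-conditioned, and the theorem does not cover the final approach from distance $\delta$ to distance $n^{-1/2}$.
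\end{remark}

\section{Discussion}\label{sec:disc}

Maximising every coordinate of the drift is a greedy strategy. For models with polylogarithmic condition number, its worst-case flight time is $d^{1/3+o(1)}$. Excess switching improves this to $(1+o(1))\log d$, and no scheme improves it further. In particular, the lower bound applies to any future control variates, importance weights or batch designs whose rates converge locally uniformly. It does not cover rates which are discontinuous, such as the hard switch between ZZ-SS and ZZ-CV proposed in \cite{ABR}, or which oscillate on a scale that shrinks with $n$.

Two questions remain open. First, the braked scheme uses the full gradient, and ZZ-CV is slow on Example~\ref{ex:lin}. We do not know whether a scheme reading boundedly many observations per event can have polylogarithmic flight time on all well-conditioned log-concave models. Second, our construction uses a saturating score, and we have not determined the canonical exponent for quadratic $K$.

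\appendix

\section{Limiting trajectories and upper bounds}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Fix data and reference points for which the rates converge. The paths $X^n$ are $1$-Lipschitz in each coordinate, so their laws are tight.

As in \cite{BD,ABR}, we apply the generator to the velocity. It maps the function $v_i$ to $-2v_i\lambda_i^n=-\partial_iU_n-v_iq_i^n$. Thus
\[
M_t=V^n_{t,i}-V^n_{0,i}+\int_0^t\big(\partial_iU_n(X_s^n)+q_i^n(X_s^n)V^n_{s,i}\big)\,ds
\]
is a martingale. Since $X^n$ stays in a fixed compact set up to time $t$, we have $\E M_t^2=4\E\int_0^t\lambda_i^n\,ds=O(n)$. Dividing by $n$ shows that $F_{t,i}(X^n)\to0$ in probability, where
\[
F_{t,i}(x)=\int_0^t\big(g_i(x)+q_i(x)\dot x_i\big)\,ds .
\]
If uniformly Lipschitz paths converge uniformly on $[0,t]$, their derivatives converge weakly in $L^2[0,t]$. Since $g_i$ and $q_i$ are continuous, $F_{t,i}$ is continuous on the closed set of paths with $\|\dot x\|_\infty\le1$. Every limit law is therefore supported on such paths with $F_{t,i}=0$ for all $i$ and all rational $t$. This gives \eqref{eq:path}. \qed

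\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $K_t=K(x(t))$. By \eqref{eq:path} and $q_i\ge|g_i|$, for almost every $t$,
\begin{equation}\label{eq:diss}
-\dot K_t=\sum_{i:\,g_i\ne0}g_i^2/q_i .
\end{equation}
Assumption~\ref{as:cond} gives $K\ge\mu\|x\|_\infty^2/2$, $x\cdot g\ge\max\{K,\mu|x|^2\}$ and $2K_0/\mu\le\kappa d$.

Suppose that for some $\beta>0$, almost everywhere before $T_0$,
\begin{equation}\label{eq:beta}
-\dot K_t\ge\beta K_t/\|x(t)\|_\infty .
\end{equation}
Then $-\dot K_t\ge\beta\sqrt{\mu K_t/2}$, and integrating gives
\begin{equation}\label{eq:rest}
T_0\le t+\frac2\beta\sqrt{2K_t/\mu}\qquad\text{for all }t\ge0 .
\end{equation}

(i) Here $-\dot K_t=\sum_i|g_i|\ge x\cdot g/\|x\|_\infty$, so \eqref{eq:beta} holds with $\beta=1$. Since $\|x(t)\|_\infty\le1+t$, it follows that $K_t\le K_0/(1+t)$. Take $1+t=(\kappa d)^{1/3}$ in \eqref{eq:rest}.

(ii) Let $x\neq0$, so that $x\cdot g>0$. The coordinates in $I=\{i:Ax_ig_i\ge x\cdot g\}$ have $q_i=|g_i|$. Moreover,
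\[
\|x\|_\infty\sum_{i\in I}|g_i|\ge\sum_{i\in I}x_ig_i\ge(1-d/A)\,x\cdot g .
\]
So \eqref{eq:beta} holds with $\beta=1-d/A$.

If $x_ig_i>0$, then $x_i^2$ decreases. If $x_ig_i\le0$, then $q_i>2A|x_ig_i|$, so $\frac{d}{dt}x_i^2=2|x_ig_i|/q_i\le1/A$. Hence $\|x(t)\|_\infty^2\le1+t/A$, and
\[
2K_t/\mu\le\kappa d\,\exp\big(-\beta t/\sqrt{1+t/A}\big).
\]
Take $t=\log(\kappa d)$ in \eqref{eq:rest}. The resulting bound depends only on $\kappa$, $d$ and $A$, and tends to $\log(\kappa d)+2$ as $A\to\infty$.

(iii) The matrix $H_s=\nabla S(sx,Y)$ is positive semidefinite, so $|(H_sx)_i|\le((H_s)_{ii}\,x\cdot H_sx)^{1/2}$. By \eqref{eq:q} and the triangle and Cauchy--Schwarz inequalities,
\[
q_i\le\E_P\int_0^1|(H_sx)_i|\,ds\le\sqrt{L\,x\cdot g}.
\]
Also $|g|^2\ge(x\cdot g)^2/|x|^2\ge\mu\,x\cdot g$. Now \eqref{eq:diss} gives $-\dot K_t\ge\mu\sqrt{K_t/L}$, whence $T_0\le2\sqrt{LK_0}/\mu\le\kappa\sqrt{2d}$. \qed

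\section{Proofs of the lower bounds}\label{app:lower}

We compare flight paths with explicit barriers, as in the classical theory of cooperative systems \cite{Smith}. We use repeatedly that two Lipschitz functions have the same derivative almost everywhere on the set where they agree. In particular, at almost every time, a finite maximum of Lipschitz functions has the derivative of each function attaining it.

\subsection{The model}

An observation is a pair $(W,Y)$, where the covariate $W$ takes finitely many values in $\R^d$. Let $\nu=\eps^5$, and let $p$ be the density of $\frac12N(1,\nu)+\frac12N(-1,\nu)$. Given $W$, the response $Y\in\R$ has density
\[
\exp\big(y\,W\cdot x-\rho(W\cdot x)\big)\,p(y),\qquad\rho(u)=\log\cosh u+\nu u^2/2 .
\]
For $\nu=0$ this would be logistic regression. The true parameter is $0$. Put
\[
\sigma(u)=\rho'(u)=\tanh u+\nu u .
\]
This function is odd, increasing, $2$-Lipschitz, and concave on $[0,\infty)$. We have $S=W(\sigma(W\cdot x)-Y)$, so that, with $m=1$,
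\begin{equation}\label{eq:glm}
K=\E\rho(W\cdot x),\qquad g_i=\E[W_i\sigma(W\cdot x)],\qquad q_i^{\rm cv}=\E|W_i\sigma(W\cdot x)| .
\end{equation}

It remains to choose the law of $W$. We use two disjoint blocks of coordinates, indexed by $b\in\{0,1\}$. Block $0$ will give part (i) of the theorem, and block $1$ will give part (ii). Suppressing $b$ from the notation, set
\[
\theta=1-2\eps,\quad c=1-\eps^2,\quad\gamma=1+b\eps,\quad\Lambda=\frac{\gamma}{c\theta},\quad J=\Big\lfloor\frac{\log D}{\log\Lambda}\Big\rfloor,\quad\alpha_k=\eps^{-3}\gamma^{-k}.
\]
The block consists of disjoint levels $G_0,\dots,G_J$ of sizes $N_k=\lceil\Lambda^{J-k}\rceil$. Since $1-1/\Lambda\ge2\eps$, its size is at most $\Lambda^J/\eps\le d/2$. Write $k(i)$ for the level of $i$. The level $G_J$ is a singleton, and by convention $G_{J+1}=G_J$.

For $0\le k\le J$, spread the mass
\[
p_k=\Lambda^{J-k}\alpha_k^{-2}\quad(k<J),\qquad p_J=\alpha_J^{-2}/(2\eps),
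\]
uniformly over the vectors $\alpha_k(e_i-\theta e_j)$ with $i\in G_k$ and $j\in G_{k+1}$. For each coordinate $i$ outside the two blocks, give mass $1$ to $e_i$. Dividing by the total mass $Z$ gives the law of $W$.

For $i\in G_k$, $j\in G_{k+1}$ and $l\in G_{k-1}$, put
\[
\sigma_{ij}=\sigma\big(\alpha_k(x_i-\theta x_j)\big),\qquad\sigma_{li}=\sigma\big(\alpha_{k-1}(x_l-\theta x_i)\big).
\]
Since $\alpha_{k-1}=\gamma\alpha_k$ and $\theta\Lambda/\gamma=1/c$, equation \eqref{eq:glm} becomes
\begin{equation}\label{eq:grad}
g_i=\omega_k\Big(c\avg_j\sigma_{ij}-\avg_l\sigma_{li}\Big),\qquad
q_i^{\rm cv}=\omega_k\Big(c\avg_j|\sigma_{ij}|+\avg_l|\sigma_{li}|\Big),
\end{equation}
where $\omega_k=\Lambda^{J-k}/(c\alpha_kN_kZ)$. The averages over $l$ are absent when $k=0$. The extra factor in $p_J$ makes \eqref{eq:grad} valid for $k=J$ too.

\begin{lemma}\label{lem:cond}
The model is log-concave and satisfies Assumptions~\ref{as:reg} and~\ref{as:cond}, with $\kappa\le32\eps^{-8}$.
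\end{lemma}
\begin{proof}
Let $Q(\xi)=Z\,\E(W\cdot\xi)^2$. As $\nu\le\rho''\le2$, we have $\nu Q(\xi)\le Z\,\xi\cdot\nabla^2K\,\xi\le2Q(\xi)$. The bound on $\kappa$ will therefore follow from
\begin{equation}\label{eq:Q}
\eps^3|\xi|^2/4\le Q(\xi)\le4|\xi|^2 .
\end{equation}
The form $Q$ splits over the two blocks and the remaining coordinates, and \eqref{eq:Q} is clear for the latter. So let $\xi$ be supported in one block.

Put $r_k=(\Lambda^{J-k}\avg_{i\in G_k}\xi_i^2)^{1/2}$ for $k\le J$, and $r_{J+1}=0$. Then $|\xi|^2/2\le\sum_kr_k^2\le|\xi|^2$. Let $\beta=\theta\sqrt\Lambda$. Since $\beta^2\le(1-2\eps)/(1-\eps)\le1-\eps$, we have $\beta\le1-\eps/2$.

For $k<J$, the mass $p_k$ contributes $\Lambda^{J-k}\avg_{i,j}(\xi_i-\theta\xi_j)^2$ to $Q$. By the triangle inequality in $L^2$, this lies between $(r_k-\beta r_{k+1})^2$ and $(r_k+\beta r_{k+1})^2$. The mass $p_J$ contributes $2\eps r_J^2$. The triangle inequality in $\R^{J+1}$ now gives
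\[
2\eps(1-\beta)^2\sum_kr_k^2\le Q(\xi)\le(1+\beta)^2\sum_kr_k^2,
\]
which implies \eqref{eq:Q}. The other claims hold because $\rho$ is convex, $\rho'''$ and $W$ are bounded, and $Y$ has a density and finite moments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}, parts (i) and (ii)}\label{app:barrier}

In block $b$, define for $0\le k\le J$
\[
s_k=\begin{cases}2\eps(1-\eps)k,&b=0,\\ \gamma^k-1,&b=1,\end{cases}
\qquad
\psi_k(t)=\begin{cases}1+bt,&t\le s_k,\\1+bs_k-(t-s_k),&t\ge s_k.\end{cases}
\]
The next lemma shows that a coordinate touching its barrier before time $s_k$ is pushed outwards.

\begin{lemma}\label{lem:push}
Let $1\le k\le J$, $i\in G_k$, $0\le t\le s_k$ and $\eta\ge0$. Suppose that $x_j\ge\psi_{k(j)}(t)-\eta$ for all $j$ in the block, with equality for $j=i$. Then
\[
g_i(x)\le-\omega_k(\Delta_k-2\alpha_{k-1}\eta),\qquad\Delta_k=\tfrac12\eps^2\min\{1,\sigma(2\eps\alpha_k)\}>0 .
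\]
\end{lemma}
\begin{proof}
Put $u=2\eps\alpha_k(1+bt)$ and $u'=\alpha_{k-1}\big(\psi_{k-1}(t)-\theta(1+bt)\big)$. For $j\in G_{k+1}$ we have $x_j\ge x_i$, so $\sigma_{ij}\le\sigma(u)$. For $l\in G_{k-1}$ we have $\sigma_{li}\ge\sigma(u')-2\alpha_{k-1}\eta$. By \eqref{eq:grad}, it suffices to show that $\sigma(u')-c\sigma(u)\ge\Delta_k$.

If $t\le s_{k-1}$, then $u'=\gamma u\ge u\ge2\eps\alpha_k$, and the difference is at least $\eps^2\sigma(2\eps\alpha_k)$.

On $[s_{k-1},s_k]$, $u'$ is decreasing in $t$ and $u$ is nondecreasing. For both values of $b$, direct substitution gives
\[
1+bs_k=\gamma^k,\qquad\psi_{k-1}(s_k)-\theta(1+bs_k)=2\eps^2\gamma^{k-1}.
\]
Hence $u\le2/\eps^2$ and $u'\ge2/\eps$. Using $\eps\le1/10$ and $e^{-y}\le2/y^2$, we get
\[
c\sigma(u)\le(1-\eps^2)(1+2\eps^3)\le1-\tfrac45\eps^2,\qquad
\sigma(u')\ge1-2e^{-4/\eps}\ge1-\tfrac14\eps^2 .
\]
The difference is at least $\eps^2/2$.
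\end{proof}

Consider a flight path from $\one$. If $b=0$, the scheme is arbitrary. If $b=1$, suppose that $q=q^{\rm can}$. In either case \eqref{eq:path} gives $\dot x_i\ge b$ almost everywhere on $\{g_i<0\}$. Let
\[
M(t)=\max_i\big(\psi_{k(i)}(t)-x_i(t)\big)_+,
\]
with the maximum taken over the block. Choose $\eta_0>0$ such that $2\alpha_{k-1}\eta_0<\Delta_k$ for $1\le k\le J$.

Suppose that $0<M(t)<\eta_0$ and that $i\in G_k$ attains the maximum. If $t>s_k$, then $\dot\psi_k=-1\le\dot x_i$. If $t<s_k$, Lemma~\ref{lem:push} with $\eta=M(t)$ gives $g_i<0$, so $\dot\psi_k=b\le\dot x_i$. Thus $\dot M\le0$ almost everywhere on $\{0<M<\eta_0\}$. As $M(0)=0$, it follows that $M\equiv0$.

The coordinate in $G_J$ therefore stays above $\psi_J$, and
\begin{equation}\label{eq:T}
T_{1/2}\ge(1+b)s_J+\tfrac12 .
\end{equation}
To evaluate this, we use $J+1>\log D/\log\Lambda$ and $-\log(1-y)\le y+y^2/(2(1-y))$ for $0\le y<1$.

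For $b=0$, we have $1/\Lambda\ge1-2\eps-\eps^2$, so $\log\Lambda\le2\eps(1+2\eps)$. Hence $s_J\ge(1-3\eps)\log D-2\eps$, and \eqref{eq:T} gives (i).

For $b=1$, we have $1/\Lambda=(1-\eps)(1-2\eps)$, so $\log\Lambda\le3\eps+4\eps^2$. Also $\log\gamma\ge\eps-\eps^2/2$. Hence
\begin{equation}\label{eq:gamma}
\gamma\ge\Lambda^{1/3-\eps},\qquad\gamma^{J+1}\ge D^{1/3-\eps}.
\end{equation}
Now \eqref{eq:T} gives $T_{1/2}\ge2\gamma^J-3/2\ge\gamma^{J+1}-1$, which proves (ii). \qed

\medskip
For Remark~\ref{rem:kappa}, keep only block $1$, let $J$ be arbitrary, and take every $N_k=1$. Formula \eqref{eq:grad} and the barrier argument are unchanged. In Lemma~\ref{lem:cond} we now have $|\xi|^2\le\sum_kr_k^2\le\Lambda^J|\xi|^2$, so Assumption~\ref{as:cond} holds with $\kappa=32\eps^{-8}\Lambda^J$. The dimension is $J+1$, and $T_{1/2}\ge(\Lambda^J)^{1/3-\eps}-1$.

\subsection{Proof of Theorem~\ref{thm:lower}, part (iii)}

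The function $K$ is a sum of terms belonging to the two blocks and to the remaining coordinates. Each term is nonincreasing along a flight path, so a block or remaining coordinate that reaches $0$ stays there. A remaining coordinate has $q_i^{\rm cv}=|g_i|$ and reaches $0$ by time $1$. It is therefore enough to treat one block.

Let $h$ solve
\[
\dot h=-\max\{\theta^J,\ h/(1+\eps t)\},\qquad h(0)=1,
\]
up to the time $t_*$ at which it vanishes. Then $h(t)\le(1+\eps t)^{-1/\eps}$. So $h$ reaches $\theta^J$ by time $(\theta^{-\eps J}-1)/\eps$, and it vanishes at most one time unit later. Since $\theta^{-J}\le\Lambda^J\le d$,
\[
t_*\le1+(d^\eps-1)/\eps .
\]
For $t\le t_*$ put
\[
z_i=\theta^{k(i)}x_i,\qquad\Phi_k=\min\{\theta^k(1+\eps t),\,h\},\qquad M=\max_i(z_i-\Phi_{k(i)})_+ .
\]
Then $M(0)=0$. We show that $\dot M\le0$ almost everywhere on $\{M>0\}$.

At such a time, choose a maximiser $i$ whose level $k$ is as large as possible. For $l\in G_{k-1}$ and, if $k<J$, for $j\in G_{k+1}$,
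\begin{equation}\label{eq:touch}
\theta^{k-1}(x_l-\theta x_i)=z_l-z_i\le\Phi_{k-1}-\Phi_k,\qquad
\theta^k(x_i-\theta x_j)=z_i-z_j>\Phi_k-\Phi_{k+1}\ge0 .
\end{equation}
If $k=J$, then $j=i$ and $\theta^k(x_i-\theta x_j)=2\eps z_i>2\eps\Phi_J\ge0$. So every $\sigma_{ij}$ is positive. By \eqref{eq:grad},
\[
\dot x_i=\frac{R_+-R_-}{R_++R_-},\qquad R_+=\avg_l(\sigma_{li})_+,\qquad R_-=c\avg_j\sigma_{ij}+\avg_l(-\sigma_{li})_+>0 .
\]

\emph{Case 1: $\Phi_k=h$.} Either $k=0$ or $\Phi_{k-1}=h$, so $R_+=0$ by \eqref{eq:touch}. Thus $\dot z_i=-\theta^k$. Since $\theta^k\ge\theta^J$ and $\theta^k\ge h/(1+\eps t)$, we obtain $\dot z_i\le\dot h=\dot\Phi_k$.

\emph{Case 2: $\Phi_k=\theta^k(1+\eps t)<h$.} Then $\Phi_{k+1}=\theta\Phi_k$ and $\Phi_{k-1}\le\Phi_k/\theta$. With $y=2\eps(1+\eps t)$, the inequalities above give $x_l-\theta x_i\le y\le x_i-\theta x_j$. By concavity of $\sigma$ on $[0,\infty)$,
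\[
R_+\le\sigma(\gamma\alpha_ky)\le\gamma\,\sigma(\alpha_ky)\le(\gamma/c)R_- .
\]
Therefore $\dot x_i\le(\gamma-c)/(\gamma+c)\le\eps$, and $\dot z_i\le\theta^k\eps=\dot\Phi_k$.

In both cases $\dot M\le0$. Hence $M\equiv0$, and $x_i(t_*)\le0$ throughout the block. Since $g$ is odd and $q^{\rm cv}$ is even, $-x$ is also a flight path. So $x_i(t_*)=0$ throughout the block. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Below, $C_1$ and $C_2$ are absolute constants. Since $d\ge2/\eps\ge20$ and $\gamma^J\le\Lambda^J\le d$, each of $\eps,\nu,\alpha_k,Z,\omega_k,\Delta_k$ lies between $d^{-C_1}$ and $d^{C_1}$.

Let $\pi_w$ and $\hat\pi_w$ be the true and empirical frequencies of the at most $d^2$ covariate values $w$. Then
\[
n^{-1}\nabla U_n(x)-g(x)=\sum_w(\hat\pi_w-\pi_w)\,w\,\sigma(w\cdot x)-\frac1n\sum_{j=1}^nW_jY_j .
\]
We have $\E|\hat\pi_w-\pi_w|\le n^{-1/2}$, and $Y$ is independent of $W$ with mean $0$ and variance at most $2$. Consequently,
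\[
\E\sup_{\|x\|_\infty\le d}\big|n^{-1}\nabla U_n(x)-g(x)\big|\le d^{C_2}n^{-1/2}.
\]
For $n\ge d^C$ with $C$ large, Markov's inequality shows that the supremum is smaller than every $\omega_k\Delta_k$ with probability at least $1-1/d$. Fix such data.

Work in block $1$. Up to time $s_J$ we have $\|X^n_t\|_\infty\le\gamma^J\le d$. Call a flip of $i\in G_k$ \emph{early} if it occurs by time $s_k$. Until the first early flip, every coordinate of the block is at or above its barrier, and each $i\in G_k$ with $t\le s_k$ has position $\psi_k(t)$ and velocity $+1$. Lemma~\ref{lem:push} with $\eta=0$ then gives $\partial_iU_n<0$ for each such $i$, so its flip rate is zero.

Almost surely, therefore, there is no early flip. The coordinate in $G_J$ increases from $1$ to $\gamma^J$, which is at least $D^{1/3-\eps}/2$ by \eqref{eq:gamma}. \qed

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

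\subsection{The model}

In this appendix $c,\theta\in(0,1/2)$ are free parameters. Put $x_{d+1}=0$ and
\[
a_k=\theta^{-1}(c\theta)^{k-d},\qquad\eta_k(x)=a_k(x_k-\theta x_{k+1}),\qquad\sigma_k=\tanh\eta_k .
\]
An observation consists of independent signs $B_1,\dots,B_d$, where $B_k$ has mass function $e^{y\eta_k}/(2\cosh\eta_k)$ at $y=\pm1$. An independent uniform variable may be appended if a non-atomic reference measure is wanted. The true parameter is $0$. The model is log-concave and satisfies Assumption~\ref{as:reg}, and
\[
S_1=a_1(\sigma_1-B_1),\qquad S_k=\frac{a_k}c\big(c(\sigma_k-B_k)-(\sigma_{k-1}-B_{k-1})\big)\quad(k\ge2).
\]

Fix a subsample size $m\ge1$. Let $\bar B,\bar B'$ be independent means of $m$ uniform signs, and put $N=c\bar B-\bar B'$. By \eqref{eq:q}, the flight paths of ZZ-SS solve
\[
\dot x_1=-\Psi_1(\sigma_1),\qquad\dot x_k=-\Psi(c\sigma_k-\sigma_{k-1})\quad(k\ge2),
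\]
where $\Psi_1(y)=y/\E|y-\bar B|$ and $\Psi(y)=y/\E|y-N|$. By symmetry of $N$, $1/\Psi(y)=\E\max\{1,|N|/y\}$ for $y>0$. Thus $\Psi$ is continuous, odd, nondecreasing, and positive on $(0,\infty)$. The same holds for $\Psi_1$, and $\Psi_1(1)=1$. Define
\[
s=\Psi(c),\qquad u=\Psi(1-c),\qquad t_1=1,\qquad t_k=t_{k-1}+(1+ut_{k-1})/s .
\]

\subsection{The limit $\theta\to0$}

Fix $c$. Take a sequence $\theta\to0$ and corresponding flight paths starting in $[-1,1]^d$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a path $y$. Since $a_k\ge1/\theta$, we have $\sigma_k\to\operatorname{sgn}y_k$ locally uniformly on $\{t:y_k(t)\ne0\}$.

We claim that $y_k=0$ on $[t_k,\infty)$, and that $\sigma_k\to0$ locally uniformly on $(t_k,\infty)$. Let $k\ge2$ and assume the claim for $k-1$. On $\{y_k\ne0\}$, the derivative of $|y_k|$ is always at most $u$, and it equals $-s$ after time $t_{k-1}$. Hence
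\begin{equation}\label{eq:y}
|y_k(t)|\le s\,(t_k-t)_+\qquad\text{for }t\ge t_{k-1},
\end{equation}
which proves the first assertion.

For the second, fix $\zeta\in(0,1)$ and $t_k<t'<t''<t'''$. For small $\theta$ we have $|\sigma_{k-1}|\le c\zeta/2$ on $[t',t''']$. Whenever $|\sigma_k|\ge\zeta$ in this interval, $|x_k-\theta x_{k+1}|$ decreases at rate at least $\Psi(c\zeta/2)-\theta$. Its value at $t'$ tends to $|y_k(t')|=0$. So, for small $\theta$, the set $\{|\sigma_k|\le\zeta\}$ is entered before $t''$ and is not left before $t'''$. This completes the induction step. The case $k=1$ follows in the same way, with $|y_1(t)|\le(1-t)_+$ and the rate $\Psi_1(\zeta)-\theta$.

If the paths start at $\one$, these bounds are attained. Indeed $y_1=(1-t)_+$. If $y_{k-1}>0$ on $[0,t_{k-1})$, then $y_k=1+ut$ on that interval. Equality then holds in \eqref{eq:y}, and so $y_k>0$ on $[0,t_k)$.

The subsequence was arbitrary. It follows that the flight time $T_\delta$ from $\one$, and its supremum over starting points in $[-1,1]^d$, both converge as $\theta\to0$ to
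\[
\tau_m(c)=t_d-\frac\delta s=\frac{(1+u)(1+u/s)^{d-1}-1}{u}-\frac\delta s .
\]
Here we used $1+ut_k=(1+ut_{k-1})(1+u/s)$.

\subsection{The limit $c\to0$}

As $c\to0$ we have $u\to\Psi_1(1)=1$ and $s/c\to1/\chi_m$. Therefore
\[
\tau_m(c)\sim\big(2-\delta\,\mathbf 1_{\{d=2\}}\big)(\chi_m/c)^{d-1},\qquad
\frac{\tau_1(c)}{\tau_m(c)}\longrightarrow\chi_m^{-(d-1)} .
\]
Choose $c$ so that the ratio exceeds $r$, and then take $\theta$ sufficiently small. \qed

\end{document}
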